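# Stable Nodes in Distributed Controllers: A Coprime Factorization and Graph Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A System Response-Type Realization implements a stabilizing controller as a network of nodes which exchange their scalar commands. The known guarantees concern the closed loop, and individual nodes may be unstable. We study when the nodes can be made stable as well, in both continuous and discrete time. For three or more commands and unrestricted communication, we find the smallest set of unstable poles of each node, for every strictly proper controller. When the commands travel over a strongly connected graph and every node receives all measurements, almost every such controller has an implementation with stable nodes if and only if at most one node lies on all cycles. When the controller may be chosen freely, we characterize the sensing and communication patterns over which every stabilizable plant can be stabilized by stable nodes. In continuous time, all constructions have polynomial order.

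**Key words.** Distributed controllers, strong stabilization, coprime factors, networked systems.

**MSC codes.** 93A14, 93C05, 93D15

## 1. Introduction

A distributed controller consists of separate devices, which are tested separately and can lose contact with one another. It is therefore desirable that each device be a stable system, even when the control law that the devices compute together is unstable.

### 1.1. Context

Distributed state-space implementations have been studied through structured realizations [5, 6, 7] and through System-Level Synthesis [4]. The Network Realization Functions (NRFs) of [2], which build on dynamical structure functions [3], give implementations in which only commands are exchanged.

Sabău, Sperilă, Oară and Jadbabaie [1] introduced the related System Response-Type Realization (SRTR)
$$\lambda u=\mathbf Wu+\mathbf Vy$$
of a controller with $p$ commands and order $n>p$. They parametrize the pairs $(\mathbf W,\mathbf V)$ of McMillan degree at most $n-p$. Their central stabilization result [1, Theorems 4.13 and 4.17] states that any stable such pair of a stabilizing controller can be implemented row by row with an asymptotically stable closed loop.

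Stabilization by a stable centralized controller is governed by the parity interlacing property [8], and the required order has no bound in terms of the plant's order [9]. For decentralized control, where stabilizability is governed by fixed modes [11, 12], a parity condition is necessary, and it is sufficient under an additional connectivity assumption on the plant [10]. Stabilization with a prescribed signal structure, without a stability requirement on the links, is treated in [13]. It is also known that interconnections of stable blocks can do what one stable compensator cannot, when the designer chooses the architecture; see [14, Section 5.3] and, for recent work on stable-block structures, [15].

### 1.2. Motivation

The implementation in [1] uses the rows of $\lambda^{-1}[\mathbf W\ \ \mathbf V]$. This matrix is stable in discrete time and unstable in continuous time [1, Remark 4.14 and Proposition 4.16]. Neither fact determines whether a node is stable, because node $i$ also feeds its own command back through $\mathbf W_{ii}$. For $p=1$, for instance, the node is the whole controller. What matters is the location of the zeros of $\lambda-\mathbf W_{ii}$, which the stabilization theorems of [1, 2] leave unconstrained.

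### 1.3. Contribution

We retain the closed-loop guarantee of [1] and add stability of every node. We call such an implementation *strong*. To obtain it, we allow pairs of degree greater than $n-p$.

1. For $p\ge3$ and no sparsity constraints, we determine the unavoidable unstable poles of each node, and we attain all these lower bounds simultaneously. A strictly proper controller has a strong implementation exactly when it remains detectable after any one output is deleted (Theorem 4.1).
2. Suppose that all nodes receive all measurements and exchange commands over a strongly connected graph. If at most one node lies on all cycles, strong implementability reduces to separate conditions at the unstable poles, which hold for almost every controller. On every other such graph, an open set of controllers has no strong implementation (Theorem 4.4).
3. For a given plant and arbitrary sensing and communication patterns, we give a graph condition under which stabilizability implies stabilizability by stable nodes (Theorem 4.6). We then identify exactly the patterns for which this implication holds for all plants (Theorem 4.7).

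The idea of closing all channels but one with generic gains comes from decentralized control [12]; see also [10]. Our work lies in finding, from the graph, a channel in which stable gains then suffice.

### 1.4. Outline of the Paper

Section 2 collects preliminaries, and Section 3 defines the implementations. Section 4 states the main results, Section 5 illustrates them, and Section 6 concludes. Appendices A and B develop the algebraic and graph-theoretic tools, and Appendix C contains the main proofs.

## 2. Preliminaries

### 2.1. Notation

The variable $\lambda$ is $s$ in continuous time and $z$ in discrete time. The stability domain $\mathbb S$ is, respectively, the open left half-plane or the open unit disk. We abbreviate "transfer function matrix" to TFM, write $\deg$ for McMillan degree, and denote the canonical basis vectors by $e_i$. *Generic* means outside a proper algebraic subset. Constants in $O(\cdot)$ are absolute.

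Graphs are directed, and cycles are directed and simple. The set of nodes with an arc into $i$ is $\operatorname{In}(i)$, and $\operatorname{In}(J):=\bigcup_{i\in J}\operatorname{In}(i)$. A matrix $\mathbf\Phi$ is *supported on* a graph if $\mathbf\Phi_{ij}=0$ unless $j\to i$ is an arc.

### 2.2. Rational Matrix Theory

Set $\zeta:=1/(\lambda+1)$ in continuous time and $\zeta:=1/\lambda$ in discrete time. The complement of $\mathbb S$ in the extended plane is mapped onto a closed disk $\mathbb D\supset[0,1]$, with $\infty$ mapped to $0$. We regard all TFMs as functions of $\zeta$.

The stable functions form the principal ideal domain $\mathcal H$ of real-rational functions without poles in $\mathbb D$ [14]. The strictly proper ones form $\zeta\mathcal H$. The *units* of $\mathcal H$ are its elements without zeros in $\mathbb D$, and they form an open set for the supremum norm on $\mathbb D$. A square stable matrix is *unimodular* if its determinant is a unit.

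If $\chi(\lambda)$ is monic of degree $q$, then $\zeta^q\chi$ is a polynomial in $\zeta$ which equals $1$ at $0$. Its zeros in $\mathbb D$ correspond to the unstable roots of $\chi$.

### 2.3. Realization Theory

The plant $\mathbf G$ is a proper $m\times p$ TFM with a stabilizable and detectable realization $(A,B,C,D)$ of order $n_G$. We put $\chi_G:=\zeta^{n_G}\det(\lambda I-A)$.

A controller $\mathbf K$ is a strictly proper $p\times m$ TFM with a minimal realization $(A_K,B_K,C_K)$ of order $n\ge1$. Choose $F$ so that $A_K+FC_K$ is stable. Then [17]
$$[\mathbf M\ \ \mathbf N]:=[I\ \ O]+C_K(\lambda I-A_K-FC_K)^{-1}[F\ \ B_K]$$
is stable, has a stable right inverse, and gives $\mathbf K=\mathbf M^{-1}\mathbf N$. The feedback $u=\mathbf Ky$ stabilizes $\mathbf G$ exactly when $\chi_G\det(\mathbf M-\mathbf N\mathbf G)$ is a unit.

Let $\pi\in\mathbb R[\zeta]$, with $\pi(0)=1$, have as its zeros the images of the unstable eigenvalues of $A_K$, with multiplicity. Then $\det\mathbf M/\pi$ is a unit and $\pi\mathbf M^{-1}$ is stable. At corresponding points $\zeta_0\in\mathbb D\setminus\{0\}$ and $\lambda_0$,
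$$\ker\mathbf M(\zeta_0)=C_K\ker(\lambda_0I-A_K).\tag{2.1}$$
One inclusion follows from $\mathbf MC_K=C_K(\lambda I-A_K-FC_K)^{-1}(\lambda I-A_K)$. For the other, if $\mathbf M(\zeta_0)v=0$, then $x=-(\lambda_0I-A_K-FC_K)^{-1}Fv$ satisfies $C_Kx=v$ and $A_Kx=\lambda_0x$.

## 3. Representations for Networks of Controllers

**Definition 3.1.** A *stable SRTR pair* of $\mathbf K$ is a pair of stable TFMs, of any degree, with $\mathbf K=(\lambda I-\mathbf W)^{-1}\mathbf V$. Its *node* $i$ is a minimal realization of $e_i^\top[\mathbf W\ \ \mathbf V]$ followed by $1/\lambda$, with the output $u_i$ connected to its own $i$-th input.

The pair is *stabilizing* if the interconnection of the nodes and the plant is asymptotically stable. It is a *strong implementation* if every node is also asymptotically stable. Its *order* is the total number of states of the nodes.

For a stabilizing pair, the maps from additive disturbances to all internal signals are stable. This includes the communication disturbances considered in [1].

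**Definition 3.2.** A *pattern* consists of a loopless *communication graph* $\mathcal G$ on $\{1,\dots,p\}$ and a set of measurements read by each node. A pair *respects* the pattern if the off-diagonal part of $\mathbf W$ is supported on $\mathcal G$, and $\mathbf V_{il}=0$ unless node $i$ reads $y_l$.

The formula
$$[\widehat{\mathbf M}\ \ \widehat{\mathbf N}]:=\zeta\,[\lambda I-\mathbf W\ \ \ \mathbf V]\tag{3.1}$$
is a bijection from stable SRTR pairs to stable matrices with $\widehat{\mathbf M}(0)=I$ and $\widehat{\mathbf N}(0)=O$. It turns Definition 3.1 into algebraic conditions.

**Lemma 3.3.** *For stable SRTR pairs, we have that:*

**a)** *The unstable eigenvalues of node $i$ correspond, with multiplicity, to the zeros of $\widehat{\mathbf M}_{ii}$ in $\mathbb D$. The pair is stabilizing if and only if $\chi_G\det(\widehat{\mathbf M}-\widehat{\mathbf N}\mathbf G)$ is a unit.*

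**b)** *The pairs of $\mathbf K$ are given by $[\widehat{\mathbf M}\ \ \widehat{\mathbf N}]=\mathbf U[\mathbf M\ \ \mathbf N]$, with $\mathbf U$ stable and $\mathbf U(0)=I$. If $\mathbf K$ stabilizes $\mathbf G$, such a pair is stabilizing if and only if $\mathbf U$ is unimodular.*

**c)** *Without changing its controller or pattern, a strong implementation can be normalized so that $[\widehat{\mathbf M}\ \ \widehat{\mathbf N}]=[I-\mathbf\Phi\ \ \ \mathbf\Gamma]$, where $\mathbf\Phi$ and $\mathbf\Gamma$ are stable and strictly proper, and $\mathbf\Phi$ has zero diagonal.*

*Proof.* See Appendix C.

In the normalized form, the nodes compute $u=\mathbf\Phi u+\mathbf\Gamma y$, so $(\mathbf\Phi,\mathbf\Gamma)$ is a stable NRF pair. By point b), the strong implementations of $\mathbf K$ are the same for all plants that $\mathbf K$ stabilizes. We may therefore speak of them without naming the plant.

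## 4. Main Results

### 4.1. The Unavoidable Unstable Poles of a Node

We first impose no sparsity constraints. Let $g_i$ be a greatest common divisor in $\mathcal H$ of the entries of $\mathbf Me_i$. We normalize it to be a polynomial with all zeros in $\mathbb D$ and $g_i(0)=1$.

**Theorem 4.1.** *Let $p\ge3$, and let $\mathbf K$ be a strictly proper stabilizing controller for $\mathbf G$. Then:*

**a)** *In every stable SRTR pair of $\mathbf K$, the unstable eigenvalues of node $i$ include those corresponding to the zeros of $g_i$, with multiplicity.*

**b)** *There is a stabilizing stable SRTR pair of $\mathbf K$ in which no node has any further unstable eigenvalue. In continuous time, it can be chosen of order $O(p^3n)$.*

**c)** *$\mathbf K$ has a strong implementation if and only if $(C_K,A_K)$ remains detectable whenever one row of $C_K$ is deleted.*

*Proof.* See Appendix C.

**Remark 4.2.** No parity condition appears, so the theorem also applies to plants that no stable centralized controller stabilizes. The assumption $p\ge3$ is needed: by Theorem 4.4, point c) fails on an open set of controllers when $p=2$.

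### 4.2. Implementing a Given Controller over a Sparse Graph

We now restrict the exchange of commands, while every node continues to read all measurements. By Lemma 3.3, we seek a stable, strictly proper $\mathbf\Phi$, supported on $\mathcal G$, such that $(I-\mathbf\Phi)\mathbf M^{-1}$ is unimodular. The following condition is thus necessary.

**Definition 4.3.** The controller $\mathbf K$ is *locally implementable* over $\mathcal G$ if, for each zero $\zeta_0$ of $\pi$, some real-rational $\mathbf\Phi$ supported on $\mathcal G$ makes $(I-\mathbf\Phi)\mathbf M^{-1}$ finite and invertible at $\zeta_0$.

Here $\mathbf\Phi$ may be unstable and may depend on $\zeta_0$. Only finitely many of its Taylor coefficients at $\zeta_0$ are involved.

**Theorem 4.4.** *Let $\mathcal G$ be strongly connected, with $p\ge2$, and let every node read all measurements. The following statements are equivalent:*

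**a)** *At most one node lies on every cycle of $\mathcal G$.*

**b)** *Every strictly proper controller that is locally implementable over $\mathcal G$ has a strong implementation over $\mathcal G$.*

**c)** *Every strictly proper controller whose minimal realization is detectable from each single output has a strong implementation over $\mathcal G$.*

**d)** *For every $n$, the triples $(A_K,B_K,C_K)$ whose TFM has a strong implementation over $\mathcal G$ are dense among the triples of order $n$.*

*When these statements hold, the implementations in b) and c) can be chosen of order $O(p^3n)$ in continuous time.*

*Proof.* See Appendix C.

**Remark 4.5.** Condition a) holds for every connected graph with bidirectional links and $p\ge3$, including a path. It fails for every directed ring.

The stabilizing triples of a given order form an open set, on which the closed-loop maps vary continuously in the $\mathcal H_\infty$ norm. Hence, under a), requiring stable nodes and the graph $\mathcal G$ does not increase the infimal $\mathcal H_\infty$ cost over strictly proper controllers.

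### 4.3. Stabilizing a Given Plant over an Arbitrary Pattern

We next constrain the measurements as well, and leave the controller free. The plant is *stabilizable over a pattern* if some finite-dimensional linear time-invariant nodes, using only the permitted signals, give a well-posed and asymptotically stable loop. These nodes may be unstable and may have direct feedthrough.

The *interaction graph* is obtained from $\mathcal G$ by adding an arc $j\to i$, possibly a loop, whenever node $i$ reads some $y_l$ with $\mathbf G_{lj}\ne0$. A strongly connected component of this graph is *active* if it contains an arc.

**Theorem 4.6.** *Suppose that every active component contains a cycle of $\mathcal G$. Then $\mathbf G$ is stabilizable over the pattern if and only if it is stabilized by a strong implementation which respects the pattern. In continuous time, this implementation can be chosen of order $O(p(n_G+p))$.*

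*Proof.* See Appendix C.

To remove the dependence on the plant, add the measurements to $\mathcal G$ as vertices, with an arc $y_l\to i$ whenever node $i$ reads $y_l$.

**Theorem 4.7.** *For any pattern, the following statements are equivalent:*

**a)** *Every plant that is stabilizable over the pattern is stabilized by a strong implementation which respects it.*

**b)** *Whenever node $i$ reads $y_l$, some walk from $y_l$ to $i$ contains a cycle of $\mathcal G$.*

*In particular, if no measurement is read by two nodes, then a) holds exactly when every node that reads a measurement lies on a cycle of $\mathcal G$.*

*Proof.* See Appendix C.

**Remark 4.8.** In discrete time, no order bound can depend on the dimensions alone. Let $D=O$ and consider a strong implementation of order $\nu$. The diagonal blocks of the closed-loop state matrix are $A$ and the state matrices of the nodes. Taking traces gives $|\operatorname{tr}A|<n_G+2\nu$. In particular, the degree restriction of [1] cannot be retained in discrete time.

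## 5. Numerical Examples

Both examples are in continuous time. Consider first the controller
$$\mathbf K=\frac1{s-1}\begin{bmatrix}2\\4\\-1\end{bmatrix}+\frac1{s-2}\begin{bmatrix}3\\9\\1\end{bmatrix}.$$
On the path $1\rightleftarrows2\rightleftarrows3$, it is computed by the stable nodes
$$u_1=\frac{u_2+5y}{s+1},\qquad u_2=\frac{7u_1+6u_3+13y}{s+1},\qquad u_3=\frac{(2s-3)u_2-25y}{(s+1)^2}.$$
Substitution verifies that $(I-\mathbf\Phi)\mathbf K=\mathbf\Gamma$, and
$$\det(I-\mathbf\Phi)=\frac{(s-1)(s-2)(s+6)}{(s+1)^3}.$$
By Lemma 3.3, this implementation is strong for every plant that $\mathbf K$ stabilizes. The product of the last two entries has opposite signs in the two residues of $\mathbf K$. By the last part of the proof of Theorem 4.4, this controller has no strong implementation on a directed ring.

Consider next the plant $y=\frac{s}{s^2-1}u_1$. It has one pole between its real zeros $0$ and $\infty$, so no stable controller stabilizes it [8]. Add a second node which neither senses nor actuates, and take
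$$u_1=\frac{2u_2-5y}{s+1},\qquad u_2=\frac{u_1}{s+1}.$$
The closed-loop characteristic polynomial is $(s+1)(s^3+s^2+2s+1)$, which is stable. Thus a ring suffices when the controller is free, as Theorem 4.6 asserts.

## 6. Conclusions

We have strengthened the stabilization theorem for SRTR implementations by making the individual nodes stable, and have given exact graph conditions for doing so. For a given controller, with full measurements and a strongly connected graph, the relevant quantity is the number of nodes common to all cycles. For a given plant, one communication cycle in each active component suffices. We have not treated a given controller under restricted measurements, and we do not claim that the order bounds are sharp.

## Appendix A. Block-Affine Polynomials

A polynomial in the vector variables $k_1,\dots,k_r$, called *blocks*, is *block-affine* if it has total degree at most one in each block. Since degrees add, the two factors in a factorization of such a polynomial cannot share a block. A polynomial with coefficients in $\mathbb R[\zeta]$ is *primitive* if these coefficients have no common zero in $\mathbb C$.

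**Definition A.1.** Let $f$ be block-affine over $\mathbb R(\zeta)$. For a set $T$ of blocks, let $y$ denote their variables and $x$ the remaining ones, and write
$$f=a(x)+\sum_{\alpha\ne0}b_\alpha(x)y^\alpha .$$
The set $T$ is a *pivot set* if the $b_\alpha$ are not all zero and have no nonconstant common factor in $\mathbb R(\zeta)[x]$. A block $t$ is a *pivot* if $\{t\}$ is a pivot set.

This property is unchanged by adding an element of $\mathbb R(\zeta)$ to $f$ or multiplying $f$ by a nonzero one. It is also unchanged by invertible affine substitutions within blocks and by adjoining unused variables.

**Lemma A.2.** *If the greatest common divisor of $b_1,\dots,b_q\in\mathbb R[\zeta,w]$ is a nonzero $c\in\mathbb R[\zeta]$, then $\gcd_j b_j(\cdot,w)=c$ for generic real $w$.*

*Proof.* By Gauss's lemma, the $b_j/c$ are coprime in $\mathbb R(w)[\zeta]$. Clearing denominators in a Bézout identity gives $\sum_j v_jb_j/c=\rho(w)$, with polynomial $v_j$ and $\rho\ne0$. Any $w$ with $\rho(w)\ne0$ will do. ∎

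In the next two lemmas, $X(k)$ is an $r\times r$ matrix over $\mathbb R(\zeta)$. Its $i$-th row is an affine function of $k_i$ whose range is a linear subspace $\Lambda_i$. After a translation of $k_i$, this row is $k_i^\top L_i$. The *graph of $X$* has an arc $j\to i$ if some vector in $\Lambda_i$ has a nonzero $j$-th entry. We work over the algebraic closure $\mathbb F$ of $\mathbb R(\zeta)$.

The first lemma is a variant of a classical fact about irreducible matrices [16].

**Lemma A.3.** *If the graph of $X$ is strongly connected and has an arc, then $\det(I-X)$ involves every block and is irreducible over $\mathbb F$.*

*Proof.* The case $r=1$ is clear. For $r\ge2$, it suffices to exclude a factorization $f_1(k_{J_1})f_2(k_{J_2})$, with possibly constant factors, over a partition into nonempty sets $J_1,J_2$.

Choose $k_i^*$ so that row $i$ of $X^*:=X(k^*)$ has maximal support. Put $k_i=t_ik_i^*$ and $\Theta=\operatorname{diag}(t_i)$. For $i\in J_1$ and $j\in J_2$, a factorization would give
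$$0=\partial_{t_i}\partial_{t_j}\log\det(I-\Theta X^*)=-Y_{ij}Y_{ji},\qquad Y:=X^*(I-\Theta X^*)^{-1}.$$
The power series of $Y_{ij}$ is a sum over walks from $j$ to $i$. A shortest path contributes a monomial that no other walk contributes, since its vertices are ordered by their distance from $j$. Hence $Y_{ij}\ne0$, and likewise $Y_{ji}\ne0$, a contradiction. ∎

**Lemma A.4.** *Under the hypothesis of Lemma A.3, fix $t$. Suppose that, for every set $J\ni t$, the space*
$$E(J):=\sum_{i\in J}\Lambda_i+\operatorname{span}\{e_i^\top:i\in J\setminus\{t\}\}$$
*is the whole space or has dimension greater than $|J|$. Then $t$ is a pivot of $\det(I-X)$.*

*Proof.* Let $x\in\mathbb F^N$ collect the other blocks. The vector $\xi(x):=\operatorname{adj}(I-X)e_t$ does not depend on $k_t$, and the coefficient vector of $k_t$ in $\det(I-X)$ is $-L_t\xi$. We show that its zero set has codimension at least two.

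A common factor of the entries of $\xi$ would divide $\det(I-X)$ without involving $k_t$. By Lemma A.3, the set $\{\xi=0\}$ therefore has codimension at least two.

At any other zero, the vector $u=\xi\ne0$ satisfies
$$L_tu=0,\qquad u_i=k_i^\top L_iu\quad(i\ne t).$$
Partition the solutions $([u],x)\in\mathbb P^{r-1}\times\mathbb F^N$ of these equations according to $J=\{i:L_iu=0\}$. For fixed $J$, the space $E(J)$ annihilates $u$. Thus either no such $u$ exists, or $[u]$ ranges over a set of dimension at most $r-2-|J|$. Given $u$, each of the $r-|J|$ blocks outside $J$ satisfies one nontrivial affine equation. Every part, and hence its projection to $\mathbb F^N$, has dimension at most $N-2$. ∎

## Appendix B. Auxiliary Results

The first result turns pivots into stable gains. We use the standard fact that a polynomial vector $b$ with coprime entries admits a polynomial vector $v$ with $v^\top b=1$ and $\deg v\le\deg b$.

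**Proposition B.1.** *Let $f\in\mathbb R[\zeta,k]$ be block-affine, with $r$ blocks and degree at most $d$ in $\zeta$. Suppose that $f(0,\cdot)$ is a nonzero constant and that $f(\zeta_0,\cdot)$ is nonconstant for every $\zeta_0\in\mathbb D\setminus\{0\}$. Assume one of the following:*

*i) $f$ has a pivot.*

*ii) $f$ has a pivot set $T$, and there is a nonzero polynomial $\rho(x)$ over $\mathbb R(\zeta)$, in the variables outside $T$, such that substituting any polynomial vector $x(\zeta)$ with $\rho(x(\zeta))\ne0$ leaves a polynomial with a pivot.*

*Then $f(\zeta,k(\zeta))$ is a unit for some stable $k$. In continuous time, $\sum_i\deg k_i$ can be made $O(rd)$ in case i) and $O(r^2d)$ in case ii).*

*Proof.* **I) Choice of a target.** Write $f=f_0+\beta g$, where $f_0=f(\zeta,0)$, $\beta\in\mathbb R[\zeta]$, and $g$ is primitive with $g(\zeta,0)=0$. The only zero of $\beta$ in $\mathbb D$ is $0$, of some multiplicity $e$ with $1\le e\le d$. We construct a unit $\delta\equiv f_0\pmod{\zeta^e}$.

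In discrete time, let $q$ be the Taylor polynomial of $\log(f_0/f_0(0))$ of degree less than $e$. A sufficiently long Taylor polynomial of $f_0(0)\exp q$ serves as $\delta$.

In continuous time, put $\omega=\tau/(\lambda+\tau)$ with $\tau>1$. Then $|\omega|\le1$ on $\mathbb D$, and
$$\zeta=\frac{\omega/\tau}{1-(1-1/\tau)\omega}.$$
Let $\delta$ be the Taylor polynomial of $f_0$ in $\omega$ of degree less than $e$. Its nonconstant coefficients tend to zero as $\tau\to\infty$. It is therefore a unit for large $\tau$, and its degree is less than $d$.

Put $\eta=(\delta-f_0)/\beta\in\mathcal H$. Since $f=\delta+\beta(g-\eta)$, it suffices to make $g(\zeta,k(\zeta))$ uniformly close to $\eta$ on $\mathbb D$.

**II) Elimination of the blocks outside a pivot set.** For a pivot set with variables $y$, write
$$g=a(\zeta,x)+c(\zeta)\sum_{\alpha\ne0}b_\alpha(\zeta,x)y^\alpha,$$
where the entries of $b=(b_\alpha)$ have no common factor in $\mathbb R[\zeta,x]$. In particular, $b(\zeta_0,\cdot)\not\equiv0$ for every $\zeta_0\in\mathbb C$. Let $c_+$ be the factor of $c$ containing its zeros in $\mathbb D$.

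At a zero $\zeta_0$ of $c_+$, the polynomial $a(\zeta_0,\cdot)$ is nonconstant, because $g$ is primitive with zero constant term. Choose a coordinate $x_j$ and a real point $x^*$ such that
$$\partial_{x_j}a(\zeta_0,x^*)\ne0,\qquad b(\zeta_0,x^*)\ne0.$$
Use the same choice at $\bar\zeta_0$. For real $\varepsilon$, the affine equation
$$a(\zeta,x^*+\sigma e_j)=\eta+\varepsilon$$
has a real-rational solution $\sigma(\zeta)$ without a pole at $\zeta_0$. The vector $b(\zeta_0,x^*+\sigma e_j)$ is affine in $\sigma$ and vanishes for at most one value of $\sigma$. It is thus nonzero at $\sigma(\zeta_0)$ for all but at most one $\varepsilon$.

Fix an arbitrarily small $\varepsilon$ which avoids these finitely many exceptions. The Chinese remainder theorem gives a real polynomial vector $\kappa$, reduced modulo $c_+$, with
$$a(\zeta,\kappa)\equiv\eta+\varepsilon\pmod{c_+},\qquad b(\zeta_0,\kappa(\zeta_0))\ne0\ \text{ whenever }c_+(\zeta_0)=0.$$

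Put $x=\kappa+c_+w$. The entries of $b(\zeta,\kappa+c_+w)$ have no common factor involving $w$, since the substitution is invertible over $\mathbb R(\zeta)$. Nor do they vanish identically in $w$ at any $\zeta_0$. At zeros of $c_+$ this holds by construction, and elsewhere it follows from $b(\zeta_0,\cdot)\not\equiv0$. By Lemma A.2, for generic real $w$,
$$g':=\sum_{\alpha\ne0}b_\alpha(\zeta,x(\zeta))y^\alpha$$
is primitive. A generic $w$ also gives $\rho(x(\zeta))\ne0$ for any prescribed nonzero $\rho$. Finally,
$$\eta':=\frac{\eta+\varepsilon-a(\zeta,x(\zeta))}{c}\in\mathcal H,\qquad g-\eta=\varepsilon+c\,(g'-\eta').$$
The problem for $(g,\eta)$ is thereby reduced to the same problem for $(g',\eta')$. Each eliminated block has degree at most $d$, the degree of $g'$ in $\zeta$ is at most $rd$, and $\deg\eta'\le\deg\eta+(r+1)d$.

**III) Conclusion.** In case i), apply part II to the pivot. Then $g'=b^\top y$ with coprime polynomial entries of $b$. Taking $y=v\eta'$, where $v^\top b=1$, gives $g'=\eta'$. In continuous time, this block has degree $O(rd)$ and each other block has degree at most $d$.

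In case ii), first apply part II to $T$, with $\rho(x(\zeta))\ne0$. Then $g'$ has a pivot, and the preceding argument applies with $rd$ in place of $d$. ∎

We next locate a pivot set in a strongly connected loopless graph. Say that $s\ne t$ *dominates* $t$ if $s$ lies on every cycle through $t$. In that case, let $T(t,s)$ consist of $t$ and all nodes with a path to $t$ avoiding $s$. Every arc entering $T(t,s)$ comes from $s$, and no arc leads from $t$ to a node of $T(t,s)$. If $t$ is dominated, choose a dominating node $s(t)$ which minimizes $|T(t,s)|$.

**Lemma B.2.** *Let $\mathcal G$ be strongly connected, with $p\ge2$ and at most one node lying on all cycles. Then there is a node $t$ such that either $t$ is not dominated, or $T(t,s(t))$ contains a cycle.*

*Proof.* Otherwise, every $T(t,s(t))$ is defined and acyclic. Every infinite backward walk from $t$ must then leave this set, and so must visit $s(t)$.

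The map $t\mapsto s(t)$ has a periodic point $a$. Every infinite backward walk from $a$ visits $s(a),s(s(a)),\dots$ in turn, and hence visits both $a$ and $s(a)$ infinitely often. Given any cycle, we can walk backward from $a$ to that cycle and stay on it forever. Thus the distinct nodes $a$ and $s(a)$ lie on every cycle, a contradiction. ∎

The last auxiliary result treats a ring whose nodes may have additional inputs.

**Lemma B.3.** *Let $f=f_0(\zeta)\det(I-X)\in\mathbb R[\zeta,k]$ have degree at most $d$ in $\zeta$. Let the rows of $X$ be $k_i^\top L_i$, with rational $L_i$ and indices taken modulo $r\ge1$. Assume that:*

*i) For each $i$, there are a stable vector $h_i$ and an integer $\tau_i\ge1$ with $h_i^\top L_i=\zeta^{\tau_i}e_{i-1}^\top$.*

*ii) $f(0,\cdot)$ is a nonzero constant, and $f(\zeta_0,\cdot)\not\equiv0$ for all $\zeta_0\in\mathbb D$.*

*Then $f(\zeta,k(\zeta))$ is a unit for some stable $k$, with $\sum_i\deg k_i=O(rd)$ in continuous time.*

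*Proof.* By i), Lemma A.3 applies.

**I) Shortening the ring.** Suppose that $r\ge2$ and $\Lambda_i=\operatorname{span}\{e_{i-1}^\top\}$ for some $i$. Write $L_i=\theta\ell e_{i-1}^\top$, with $\theta$ rational and $\ell$ a polynomial vector with coprime entries. Then
$$f=a+(k_i^\top\ell)\,b,$$
where $a$ and $b\ne0$ are polynomials in $\zeta$ and the other blocks. In particular, $\deg\ell\le d$.

Put $k_i=wv$, where $v^\top\ell=1$, $\deg v\le d$, and $w\ne0$ is real. With $w$ regarded as a variable, $a+wb$ is irreducible over $\mathbb R(\zeta)$ and involves the other blocks. Its coefficients with respect to those blocks therefore have no common factor involving $w$. By ii), their greatest common divisor has no zero in $\mathbb D$. Lemma A.2 shows that ii) persists for generic $w$. The degree in $\zeta$ is still at most $d$.

Eliminating $u_i=w\theta u_{i-1}$ from $u=Xu$ expresses $a+wb$ in the same determinantal form with $r-1$ blocks. Condition i) persists as well. For node $i+1$, the stable vector $w^{-1}(h_i^\top\ell)h_{i+1}$ produces $\zeta^{\tau_i+\tau_{i+1}}e_{i-1}^\top$, and the other $h_j$ are unchanged. Repeating this step, we may assume that $r=1$ or that every $\Lambda_i$ has dimension at least two.

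**II) Finding a pivot.** Call a nonempty proper cyclic interval $J$ *closed* if
$$\Lambda_i\subseteq\operatorname{span}\{e_{j-1}^\top:j\in J\}\quad\text{for all }i\in J.$$
No singleton is closed. We claim that some node $t$ is the last node of no closed interval. This is clear if there are no closed intervals. Otherwise, take a shortest one, $J_0$, and let $t$ be its penultimate node. A closed interval ending at $t$ omits $t+1$, so its intersection with $J_0$ would be a shorter closed interval. This proves the claim.

For $J\ni t$, the space $E(J)$ contains $e_{j-1}^\top$ for all $j\in J$. If $J$ contains all nodes, it is the whole space. If $J$ is proper and $\dim E(J)\le|J|$, these vectors span $E(J)$. Then $i+1\in J$ for every $i\in J\setminus\{t\}$, so $J$ is an interval ending at $t$, and it is closed. This is impossible, and Lemma A.4 shows that $t$ is a pivot.

**III) Nonconstancy.** Let $\zeta_0\in\mathbb D\setminus\{0\}$. If $f_0(\zeta_0)=0$, then $f(\zeta_0,\cdot)$ is nonconstant by ii). Otherwise, the same conclusion follows from the substitution $k_i=t_ih_i$, which gives
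$$f=f_0\,\big(1-\zeta^{\tau_1+\dots+\tau_r}\,t_1\cdots t_r\big).$$
Case i) of Proposition B.1 completes the proof. ∎

## Appendix C. Proofs of the Main Results

**Proof of Lemma 3.3.** Let $\chi_i$ be the characteristic polynomial of the minimal realization of $e_i^\top[\mathbf W\ \ \mathbf V]$. It has only stable roots. By the return-difference formula, node $i$ and the closed loop have the characteristic polynomials
$$\chi_i\cdot(\lambda-\mathbf W_{ii})\qquad\text{and}\qquad\det(\lambda I-A)\Big(\prod_i\chi_i\Big)\det(\lambda I-\mathbf W-\mathbf V\mathbf G).$$
This gives a).

For b), the matrix $\mathbf U=\widehat{\mathbf M}\mathbf M^{-1}$ is stable because $[\mathbf M\ \ \mathbf N]$ has a stable right inverse. Conversely, every stable $\mathbf U$ with $\mathbf U(0)=I$ gives a pair through (3.1). The expression in a) equals $\det\mathbf U$ times the unit $\chi_G\det(\mathbf M-\mathbf N\mathbf G)$.

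For c), divide row $i$ of $[\widehat{\mathbf M}\ \ \widehat{\mathbf N}]$ by the unit $\widehat{\mathbf M}_{ii}$. ∎

We prove Theorem 4.4 next, since Theorem 4.1 is deduced from it.

**Proof of Theorem 4.4.** *a) implies b).* We construct a polynomial to which Proposition B.1 applies.

**I) Parametrization.** The local matrices of Definition 4.3 are finite at their respective points, and we use the same matrix at conjugate points. Interpolate them modulo $\pi^2$, and interpolate the value $O$ at $0$. This gives a real polynomial matrix $\mathbf\Phi^0$, supported on $\mathcal G$, with entries of degree at most $2n$. Since $\pi\mathbf M^{-1}$ is stable, $\mathbf U^0:=(I-\mathbf\Phi^0)\mathbf M^{-1}$ is stable and is invertible at the zeros of $\pi$.

Let $\mathcal M_i$ be the $\mathcal H$-module of stable rows $x$, supported on $\operatorname{In}(i)$, for which $x\mathbf M^{-1}$ is stable. It is finitely generated and contains $\pi e_j^\top$ for $j\in\operatorname{In}(i)$. Reducing generators modulo $\pi$ and adjoining these rows, we obtain a polynomial matrix $P_i$ whose rows generate $\mathcal M_i$ and whose entries have degree at most $n$. Define
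$$e_i^\top\mathbf\Phi(k):=e_i^\top\mathbf\Phi^0+\zeta k_i^\top P_i,\qquad f:=\det(I-\mathbf\Phi(k))/\pi .$$
The matrix $\mathbf U(k):=(I-\mathbf\Phi(k))\mathbf M^{-1}$ has stable coefficients, and $f$ is a unit multiple of $\det\mathbf U(k)$. Hence $\pi$ divides the numerator, and $f\in\mathbb R[\zeta,k]$. Its degree in $\zeta$ is at most $d=2pn$, and $f(0,\cdot)=1$.

If a stable $k$ makes $f$ a unit, then $\mathbf\Phi(k)$ and $\mathbf\Gamma=\mathbf U(k)\mathbf N$ give a strong implementation of order $\sum_i\deg k_i+O(pn)$.

**II) Nonconstancy.** Let $\zeta_0\in\mathbb D\setminus\{0\}$. If $\pi(\zeta_0)\ne0$, the value of $\mathbf\Phi(k)$ at $\zeta_0$ is an arbitrary matrix supported on $\mathcal G$. Since $\mathcal G$ has a cycle, $f(\zeta_0,\cdot)$ is nonconstant.

Suppose that $\pi(\zeta_0)=0$. For each $i$, divide a nonzero row of $\mathcal M_i\mathbf M^{-1}$ by the greatest common divisor of its entries. The resulting row $q_i$ is still in that module, and $q_i(\zeta_0)\ne0$. Restricting each block to the corresponding direction turns $f(\zeta_0,\cdot)$ into a nonzero multiple of $\det(I-\operatorname{diag}(t_i)Q)$, where $Q$ has the rows $q_i(\zeta_0)\mathbf U^0(\zeta_0)^{-1}$.

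No row of $Q$ vanishes, so its graph contains a cycle, possibly a loop. A shortest cycle gives a nonzero principal minor. Up to sign, this minor is the coefficient of a nonconstant monomial. Thus $f(\zeta_0,\cdot)$ is again nonconstant.

**III) Pivots.** Over $\mathbb R(\zeta)$, row $i$ of $\mathbf\Phi(k)$ ranges over all rows supported on $\operatorname{In}(i)$. When testing pivot sets, we may therefore treat the permitted entries of $\mathbf\Phi$ as the variables. Choose $t$ by Lemma B.2.

Suppose first that $t$ is not dominated. If $J$ contains all nodes, then $E(J)$ is the whole space. For a proper set $J\ni t$, the set $\operatorname{In}(J)\setminus J$ is nonempty. If $t\in\operatorname{In}(J)$, this already gives $\dim E(J)>|J|$. If $t\notin\operatorname{In}(J)$, every cycle through $t$ leaves $J$ and so meets $\operatorname{In}(J)\setminus J$. That set then has at least two elements, and again $\dim E(J)>|J|$. By Lemma A.4, case i) of Proposition B.1 holds.

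Suppose next that $s=s(t)$ and that $T=T(t,s)$ contains a cycle. Let $R$ be the complement of $T$, and regard $\det(I-\mathbf\Phi)$ as a polynomial in the rows indexed by $T$. Its constant term is $\det(I-\mathbf\Phi_{RR})$, and the product of the entries on the cycle has coefficient $-\det(I-\mathbf\Phi_{RR})$. A common factor of all nonconstant coefficients would therefore divide $\det(I-\mathbf\Phi)$, contrary to Lemma A.3. Hence $T$ is a pivot set.

Substitute polynomials for the blocks in $R$. The matrix $I-\mathbf\Phi_{RR}$ is invertible because it equals $I$ at $0$. Since only $s$ has arcs into $T$ from outside, a Schur complement shows that $f$ becomes a nonzero rational multiple of $\det(I-X)$, where
$$X=\mathbf\Phi_{TT}+\mathbf\Phi_{Ts}\theta,\qquad\theta:=e_s^\top(I-\mathbf\Phi_{RR})^{-1}\mathbf\Phi_{RT}.$$
A simple path from $t$ to $s$ stays in $R$ after leaving $t$. Thus $\rho:=\theta_t\det(I-\mathbf\Phi_{RR})$ is a nonzero polynomial in the blocks of $R$. We show that $t$ is a pivot whenever $\rho\ne0$.

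In that case, $\theta$ and the vectors $e_j^\top$, $j\in T\setminus\{t\}$, form a basis. The graph of $X$ is strongly connected: all nodes of $T$ reach $t$ within $T$, all are reached from $s$ through $T$, and each arc $s\to i$ yields an arc $t\to i$. For $t\in J\subseteq T$, the basis above gives
$$\dim E(J)=|J|-1+|\operatorname{In}(J)\setminus J|,$$
where $\operatorname{In}$ refers to $\mathcal G$. This exceeds $|J|$ unless $\operatorname{In}(J)\setminus J$ is a single node $s'$. In the latter case, $s'$ dominates $t$, because every cycle through $t$ contains $s\notin J$. Moreover, $T(t,s')\subseteq J$. The minimality of $T$ forces $J=T$, so $E(J)$ is the whole space. Lemma A.4 applies, and case ii) of Proposition B.1 holds.

In both cases we obtain a strong implementation. In continuous time, its order is $O(p^2d)=O(p^3n)$.

*b) implies c).* By (2.1), detectability from each output means that no nonzero vector in $\ker\mathbf M(\zeta_0)$ has a zero entry, for any $\zeta_0\in\mathbb D$. These kernels therefore have dimension at most one. The Smith form over $\mathcal H$ gives
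$$\mathbf M=\mathbf E_1\operatorname{diag}(1,\dots,1,\pi)\,\mathbf E_2,$$
with unimodular $\mathbf E_1$ and $\mathbf E_2$. No entry of $v:=\mathbf E_2^{-1}e_p$ vanishes at a zero of $\pi$.

Extend one cycle of $\mathcal G$ to a spanning subgraph which has no other cycle and in which every node $i$ has exactly one predecessor $\sigma(i)$. Set $\mathbf\Phi_{i\sigma(i)}=v_i/v_{\sigma(i)}$, with all other entries zero. Then multiply the entry of one node $t$ on the cycle by $1-\pi$. This gives
$$(I-\mathbf\Phi)v=\pi v_te_t,\qquad\det(I-\mathbf\Phi)=\pi .$$
The first identity makes $(I-\mathbf\Phi)\mathbf M^{-1}$ finite at the zeros of $\pi$, and the second makes it invertible there. Thus $\mathbf K$ is locally implementable.

*c) implies d).* A generic triple is controllable and is observable from each output.

*d) implies a).* Suppose that distinct nodes $a$ and $b$ lie on all cycles. Consider minimal triples with exactly two unstable eigenvalues, both real and simple, corresponding to $0<\zeta_1<\zeta_2<1$. Let $v^1$ and $v^2$ be the images under $C_K$ of real eigenvectors, and require
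$$v^1_av^1_b\,v^2_av^2_b<0.$$
For each $n\ge2$, these triples form a nonempty open set. Suppose that one of them has a normalized strong implementation $(\mathbf\Phi,\mathbf\Gamma)$.

The set $R$ of nodes other than $a,b$ is acyclic, so $\mathbf\Phi_{RR}$ is nilpotent. Since every cycle contains both $a$ and $b$, the Schur complement of $I-\mathbf\Phi_{RR}$ in $I-\mathbf\Phi$ has the form
$$\begin{bmatrix}1&-\mathbf P\\-\mathbf Q&1\end{bmatrix},\qquad\mathbf P,\mathbf Q\in\mathcal H .$$
Hence $1-\mathbf P\mathbf Q=\det(I-\mathbf\Phi)$. This function is a unit multiple of $\pi$ and equals $1$ at $0$, so it is nonpositive on $[\zeta_1,\zeta_2]$. Therefore $\mathbf Q$ has no zero on that interval.

On the other hand, (2.1) and Lemma 3.3 give $(I-\mathbf\Phi(\zeta_j))v^j=0$, so that $v^j_b=\mathbf Q(\zeta_j)v^j_a$. Thus $\mathbf Q$ changes sign on the interval, a contradiction. ∎

**Proof of Theorem 4.1.** By Lemma 3.3, $\widehat{\mathbf M}_{ii}=e_i^\top\mathbf U\mathbf Me_i$ is divisible by $g_i$. This proves a).

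For b), put $\mathbf\Delta=\operatorname{diag}(g_i)$ and $\widetilde{\mathbf M}=\mathbf M\mathbf\Delta^{-1}$. The matrix $[\widetilde{\mathbf M}\ \ \mathbf N]$ is stable and has a stable right inverse, so it is a left coprime factorization of $\mathbf\Delta\mathbf K$. It differs from the factorization of Section 2.3 for that controller by a unimodular left factor. Since $\prod_ig_i$ divides $\pi$, we have $\deg(\mathbf\Delta\mathbf K)\le2n$.

No column of $\widetilde{\mathbf M}$ vanishes in $\mathbb D$. For each $\zeta_0\in\mathbb D$, a generic real matrix $U_0$ is therefore invertible and makes all diagonal entries of $U_0\widetilde{\mathbf M}(\zeta_0)$ nonzero. Dividing each row of $U_0\widetilde{\mathbf M}$ by its diagonal entry shows that $\mathbf\Delta\mathbf K$ is locally implementable over the complete graph.

For $p\ge3$, no node lies on all cycles of that graph. Theorem 4.4 gives a unimodular $\mathbf U$ with $\mathbf U\widetilde{\mathbf M}=I-\mathbf\Phi$, where $\mathbf\Phi$ is strictly proper with zero diagonal. Then $\mathbf U\mathbf M=(I-\mathbf\Phi)\mathbf\Delta$ equals $I$ at $0$ and has the diagonal entries $g_i$. Lemma 3.3 gives the required pair. Multiplication by $\mathbf\Delta$ adds at most $n$ to the degree of each row, so the order bound is retained.

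For c), points a) and b) show that a strong implementation exists exactly when all $g_i$ equal $1$. Now $g_i(\zeta_0)=0$ means that $e_i\in\ker\mathbf M(\zeta_0)$. By (2.1) and observability, this happens exactly when an eigenvector of $A_K$ at $\lambda_0$ is annihilated by all rows of $C_K$ other than row $i$. ∎

**Proof of Theorem 4.6.** Only one implication needs proof. Regard the permitted entries of $\Phi$ and $\Gamma$ as variables, with one block for each row, and set
$$\Psi:=\chi_G\det(I-\Phi-\Gamma\mathbf G)=\det\begin{bmatrix}\zeta(\lambda I-A)&-\zeta B\\-\Gamma C&I-\Phi-\Gamma D\end{bmatrix}.$$
This is a block-affine polynomial of degree at most $n_G$ in $\zeta$.

Suppose that $\Psi(\zeta_0,\cdot)\equiv0$ for some $\zeta_0\in\mathbb D$. Then $\zeta_0\ne0$, since $\Psi(0,0)=1$. Take any well-posed choice of nodes, with characteristic polynomials $\chi_i$ and with the rows of $[\mathbf\Phi\ \ \mathbf\Gamma]$ as TFMs. The closed-loop characteristic polynomial is a constant multiple of
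$$\zeta^{-n_G}\Big(\prod_i\chi_i\Big)\Psi(\zeta,\mathbf\Phi,\mathbf\Gamma).$$
Each $\chi_i$ clears the poles of row $i$, and all coefficients of $\Psi$ vanish at $\zeta_0$. Thus $\zeta_0$ gives an unstable closed-loop eigenvalue, which is a fixed mode in the sense of [11]. Stabilizability excludes this.

Substitute $\zeta k_i$ for the permitted entries of row $i$, and call the resulting polynomial $f$. It has degree at most $d=n_G+p$ in $\zeta$. Moreover, $f(0,\cdot)=1$ and $f(\zeta_0,\cdot)\not\equiv0$ throughout $\mathbb D$. By Lemma 3.3, it suffices to make $f$ a unit with stable $k$.

The graph of $X=\Phi+\Gamma\mathbf G$ is the interaction graph. Block triangularization, Lemma A.3 and Gauss's lemma give
$$f=c(\zeta)\prod_{S\text{ active}}f_S .$$
Here $c$ is a polynomial without zeros in $\mathbb D$. Each $f_S$ is irreducible in $\mathbb R[\zeta,k]$, is a rational multiple of $\det(I-X_{SS})$, and involves exactly the blocks in $S$. We set the remaining blocks to zero and treat each $f_S$ separately.

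Choose a cycle of $\mathcal G$ with node set $Z\subseteq S$, and put $R=S\setminus Z$. The coefficients of $f_S$ with respect to the blocks in $Z$ have no common factor. By Lemma A.2, substituting generic real constants for the blocks in $R$ leaves a primitive polynomial. It satisfies condition ii) of Lemma B.3.

Since $X_{RR}$ is strictly proper, $I-X_{RR}$ is invertible. The new polynomial is therefore a rational multiple of
$$\det\big(I-X_{ZZ}-X_{ZR}(I-X_{RR})^{-1}X_{RZ}\big).$$
Row $i$ of the matrix subtracted from $I$ is linear in $k_i$. Number $Z$ cyclically. The variable belonging to the arc $i-1\to i$ contributes exactly $\zeta e_{i-1}^\top$ to that row, so condition i) also holds.

Lemma B.3 makes $f_S$ a unit, with total degree $O(|S|d)$ in continuous time. Summing over the components gives the order bound. ∎

**Proof of Theorem 4.7.** Assume b), and take a cycle in an active component $S$. If all its arcs belong to $\mathcal G$, the hypothesis of Theorem 4.6 holds for $S$. Otherwise, it has an arc $j\to i$ for which $i$ reads some $y_l$ with $\mathbf G_{lj}\ne0$. By b), some walk from $y_l$ to $i$ contains a cycle of $\mathcal G$. In the interaction graph, every node on this walk is reachable from $j$ and reaches $i$. The cycle therefore lies in $S$, and Theorem 4.6 gives a).

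Conversely, suppose that node $i$ reads $y_l$ and that no walk from $y_l$ to $i$ contains a cycle. Take a minimal realization of the plant whose only nonzero entry is
$$\mathbf G_{li}=\frac{\zeta(1-\zeta)}{1-2\zeta}.$$
Node $i$ alone can stabilize it, so it is stabilizable over the pattern.

Suppose that a normalized strong implementation stabilizes it. There are only finitely many walks from $y_l$ to $i$. Expanding $\mathbf K=(I-\mathbf\Phi)^{-1}\mathbf\Gamma$ at $\zeta=0$ therefore expresses $\mathbf K_{il}$ as a finite sum of products of stable functions, so $\mathbf K_{il}\in\mathcal H$. By Lemma 3.3,
$$\chi_G\det(I-\mathbf\Phi-\mathbf\Gamma\mathbf G)=\det(I-\mathbf\Phi)\,\big(1-2\zeta-\zeta(1-\zeta)\mathbf K_{il}\big)$$
is a unit. Both factors on the right are stable, so both are units. However, the second equals $1$ at $\zeta=0$ and $-1$ at $\zeta=1$, and so vanishes in $\mathbb D$. This contradiction shows that a) fails. ∎
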